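# A Short Proof of Uniform Closeness for SVMs with Sloppy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Stempfel and Ralaivola that, under class-dependent label noise, the corrected empirical hinge loss is uniformly close to the noise-free one. We express the gap between the two losses as a single sum, and compare its maximizers before and after one label is flipped. This comparison replaces the ghost sample, symmetrization and the contraction principle. The only result we import is McDiarmid's inequality. The bound holds for every fixed noise-free sample, and its sample size threshold is at most a quarter of the original one. We also show that the original variant conditioned on the observed labels is false as stated, and we correct it.

## 1 Introduction

This paper is concerned with the guarantee behind SloppySvm, the algorithm of Stempfel and Ralaivola [9] for training a Support Vector Machine on labels that have been flipped at class-dependent rates. The algorithm minimizes a corrected hinge loss. The guarantee [9, Proposition 2] is that, with high probability, the corrected loss on the noisy sample is close to the hinge loss on the noise-free sample, for all classifiers of bounded norm at once.

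The original proof conditions on the observed labels and compares each loss with its own expectation. It uses a ghost sample, Rademacher signs, a split by observed class, and the contraction principle [1, 3]. The shortest later treatment we know is that of Natarajan et al. [7], which covers Lipschitz losses and compares the corrected loss with the population risk. It is short because it quotes both the symmetrization bound and the contraction principle. Patrini et al. [8] observe that labels act only through the odd part of a loss. When that part is linear, the effect of the noise reduces to a single vector, but the odd part of the hinge loss is not linear.

We show that it is enough for the odd part to be *strictly monotone* and Lipschitz. Flipping a label then moves the corresponding margin of the worst classifier in a known direction, which allows the odd part to be replaced by a linear function in all terms at once.

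Section 2 fixes the notation and states the theorem. Section 3 contains the whole proof. Section 4, on which that proof does not depend, deals with two defects in the statements of [9].

## 2 Formal Setting

### 2.1 Notation

Let $\mathcal X$ be a real Hilbert space and let $R,W>0$. A noise-free sample is $\mathcal S=\{(\mathbf x_i,y_i)\}_{i=1}^n$, with $\|\mathbf x_i\|\le R$ and $y_i\in\{-1,+1\}$. The noise rates $\eta^+,\eta^-\ge0$ satisfy $\eta^++\eta^-<1$, and $\eta^y$ denotes the rate of class $y$. The learner observes the labels $\sigma_iy_i$, where, given $\mathcal S$, the signs $\sigma_i$ are independent and $\mathbb P(\sigma_i=-1)=\eta^{y_i}$. We set

$$K_\eta=\frac1{1-\eta^+-\eta^-},\qquad L_\eta=1+|\eta^+-\eta^-|.$$

The hinge loss and its corrected version are

$$\ell(\gamma)=\max(0,1-\gamma),\qquad \hat\ell(\gamma,y)=K_\eta\left[(1-\eta^{-y})\ell(\gamma)-\eta^y\ell(-\gamma)\right].$$

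The two functionals to be compared are

$$\mu(\mathbf w)=\frac1n\sum_{i=1}^n\ell(y_i\langle\mathbf w,\mathbf x_i\rangle),\qquad \hat\mu(\mathbf w)=\frac1n\sum_{i=1}^n\hat\ell(\sigma_iy_i\langle\mathbf w,\mathbf x_i\rangle,\sigma_iy_i),$$

and their largest gap is $\Delta=\sup_{\|\mathbf w\|\le W}|\hat\mu(\mathbf w)-\mu(\mathbf w)|$.

### 2.2 Tackled Problem: the Uniform Closeness Theorem

Let $\varepsilon>0$ and $\delta\in(0,1]$. The theorem asserts that, for an i.i.d. sample from any distribution with $\|\mathbf x\|\le R$ almost surely, $\mathbb P(\Delta<\varepsilon)\ge1-\delta$ whenever

$$n\ge\max\left(\frac{8K_\eta^2L_\eta^2(1+RW)^2}{\varepsilon^2}\ln\frac4\delta,\ \frac{256(2K_\eta L_\eta WR+1)^2}{\varepsilon^2}\right).\tag{1}$$

This is [9, Proposition 2]. It is deduced there from [9, Proposition 1], which makes the same claim conditionally on the *observed* labels. That conditional claim is false (Section 4.1), so we condition on the *noise-free sample* instead.

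Our $L_\eta$ is the constant used in Figure 1 and in the proofs of [9]. The statement of [9, Lemma 2] misprints it with a minus sign, under which the theorem fails (Section 4.1).

## 3 Proposed Approach

### 3.1 The Gap as a Single Sum

As in [8], we isolate the odd part of the loss. Let

$$\varphi(\gamma)=\ell(-\gamma)-\ell(\gamma)=\gamma+\max(-1,\min(1,\gamma)).$$

This function is odd, strictly increasing and 2-Lipschitz, and $|\varphi(\gamma)|\le1+|\gamma|$. Write $\mathbf z_i=y_i\mathbf x_i$ and $p_i=\eta^{y_i}$, and let $b_i\in\{0,1\}$ be the indicator that label $i$ is flipped.

**Lemma 1.** *We have $\hat\mu(\mathbf w)-\mu(\mathbf w)=\frac{K_\eta}{n}G(\mathbf b,\mathbf w)$, where*

$$G(\mathbf b,\mathbf w)=\sum_{i=1}^n(b_i-p_i)\,\varphi(\langle\mathbf w,\mathbf z_i\rangle).$$

*Proof.* Substituting $\ell(-\gamma)=\ell(\gamma)+\varphi(\gamma)$ in the definition of $\hat\ell$ gives

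$$\hat\ell(\gamma,y)=\ell(\gamma)-K_\eta\eta^y\varphi(\gamma),\qquad \hat\ell(-\gamma,-y)=\ell(\gamma)+K_\eta(1-\eta^y)\varphi(\gamma).$$

These are the cases $b_i=0$ and $b_i=1$ of the $i$-th term. □

Let $Z(\mathbf b)=\max_{\|\mathbf w\|\le W}G(\mathbf b,\mathbf w)$. The maximum is attained, since $\mathbf w$ may be projected onto the finite-dimensional span of the $\mathbf z_i$. As $G$ is odd in $\mathbf w$, Lemma 1 gives

$$\Delta=K_\eta Z/n.\tag{2}$$

### 3.2 The Effect of Flipping One Label

The next lemma is the heart of the proof. Both of its claims come from inequality (3).

**Lemma 2.** *Fix $\mathbf z_1,\dots,\mathbf z_n$ of norm at most $R$, and let the $b_i$ be independent Bernoulli variables with means $p_i$. Then*

*(a) changing one coordinate of $\mathbf b$ changes $Z$ by at most $1+RW$;*

*(b) $\mathbb EZ\le RW\sqrt n$.*

*Proof.* For each $\mathbf b\in\{0,1\}^n$, choose any maximizer $\mathbf w_{\mathbf b}$, and let $\gamma_i(\mathbf b)=\langle\mathbf w_{\mathbf b},\mathbf z_i\rangle$ be its margins. Fix $i$ and all coordinates but the $i$-th, and let $\mathbf b^0$ and $\mathbf b^1$ be the vectors with $b_i=0$ and $b_i=1$. For every $\mathbf w$,

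$$G(\mathbf b^1,\mathbf w)-G(\mathbf b^0,\mathbf w)=\varphi(\langle\mathbf w,\mathbf z_i\rangle).$$

Evaluating this at $\mathbf w_{\mathbf b^0}$ and at $\mathbf w_{\mathbf b^1}$ yields

$$\varphi(\gamma_i(\mathbf b^0))\ \le\ Z(\mathbf b^1)-Z(\mathbf b^0)\ \le\ \varphi(\gamma_i(\mathbf b^1)).\tag{3}$$

Since $|\gamma_i|\le RW$, this proves (a).

Since $\varphi$ is strictly increasing, (3) also shows that $\gamma_i(\mathbf b^0)\le\gamma_i(\mathbf b^1)$. The Lipschitz bound therefore applies without absolute values, and averaging over $b_i$ gives

$$\begin{aligned}
\mathbb E_{b_i}\big[(b_i-p_i)\varphi(\gamma_i(\mathbf b))\big]&=p_i(1-p_i)\big[\varphi(\gamma_i(\mathbf b^1))-\varphi(\gamma_i(\mathbf b^0))\big]\\
&\le2p_i(1-p_i)\big[\gamma_i(\mathbf b^1)-\gamma_i(\mathbf b^0)\big]=2\,\mathbb E_{b_i}\big[(b_i-p_i)\gamma_i(\mathbf b)\big].
\end{aligned}$$

Average over the other coordinates and sum over $i$. With $\mathbf v=\sum_i(b_i-p_i)\mathbf z_i$, the Cauchy–Schwarz inequality and independence give

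$$\mathbb EZ\le2\,\mathbb E\langle\mathbf w_{\mathbf b},\mathbf v\rangle\le2W\sqrt{\mathbb E\|\mathbf v\|^2}=2W\Big(\sum_{i=1}^np_i(1-p_i)\|\mathbf z_i\|^2\Big)^{1/2}\le RW\sqrt n.\qquad\square$$

The ingredients of this proof are classical. Inequality (3) is the monotonicity of the subgradients of a maximum of affine functions, in the form familiar from auction theory [6]. The last line is the usual second moment computation for linear classes [1]. Proofs of the contraction principle [3, 5] also compare two maximizers, but they work with symmetric signs and linearize one term at a time, taking a new supremum at each stage of an induction. Recent work [2] handles asymmetric multipliers through the convex order, and then applies the contraction principle. In Lemma 2, monotonicity lets the same maximizers $\mathbf w_{\mathbf b}$ serve for every term, so neither symmetry nor induction is needed.

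### 3.3 Uniform Closeness of the Two Functionals

Lemma 2(b) and (2) already give the uniform bound $\mathbb E\Delta\le K_\eta RW/\sqrt n$. To obtain a logarithmic dependence on $\delta$, we recall the bounded differences inequality.

**Theorem 1 (McDiarmid [4]).** *Let $F$ be a real measurable function of $n$ independent random variables. If changing any one variable changes $F$ by at most $c>0$, then $\mathbb P(F\ge\mathbb EF+s)\le\exp(-2s^2/(nc^2))$ for all $s\ge0$.*

**Proposition 1.** *Fix any noise-free sample $\mathcal S$, and let $\varepsilon>0$ and $\delta\in(0,1]$. If*

$$n\ge\frac{K_\eta^2(1+RW)^2}{\varepsilon^2}\Big(2+\ln\frac1\delta\Big),\tag{4}$$

*then $\Delta<\varepsilon$ with probability at least $1-\delta$ over the label flips.*

*Proof.* Put $c=1+RW$ and $a=\ln(1/\delta)$. If $\Delta\ge\varepsilon$, then (2), (4) and Lemma 2(b) give

$$Z\ge\frac{n\varepsilon}{K_\eta}\ge c\sqrt{n(2+a)}\ge c\sqrt n+c\sqrt{na/2}\ge\mathbb EZ+c\sqrt{na/2},$$

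where the third step uses $2u^2+2v^2\ge(u+v)^2$. By Lemma 2(a) and Theorem 1, this has probability at most $e^{-a}=\delta$. □

**Proposition 2 (the theorem of [9]).** *Let $\mathcal S$ be drawn i.i.d. from any distribution with $\|\mathbf x\|\le R$ almost surely. If (4) holds, and in particular if (1) holds, then with probability at least $1-\delta$,*

$$|\mu(\mathbf w)-\hat\mu(\mathbf w)|<\varepsilon\quad\text{for all }\mathbf w\in\mathcal X\text{ with }\|\mathbf w\|\le W.$$

*Proof.* The gap $\Delta$ is continuous in the $\mathbf x_i$, hence measurable, so we may average Proposition 1 over $\mathcal S$. Since $L_\eta\ge1$ and $2+\ln(1/\delta)\le2\ln(4/\delta)$, the right side of (4) is at most a quarter of the first term in (1). □

This completes the proof of the theorem.

## 4 Corrections to the Original Statements

### 4.1 Two Counterexamples

In both examples, $\mathcal X=\mathbb R$, $R=W=1$, and every noise-free example is $(1,+1)$. We apply Lemma 1 at $w=1/2$, where $\varphi(w)=1$.

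*Conditioning on the observed labels.* According to [9, Proposition 1], condition (1) implies $\mathbb P(\Delta<\varepsilon)\ge1-\delta$ even given $\sigma_iy_i=t_i$ for all $i$, whatever the vector $\mathbf t$. Take $\eta^+=\eta^-=1/4$ and $\mathbf t=(1,\dots,1)$. The conditioning event has positive probability and forces $\mathbf b=\mathbf 0$. Hence $\hat\mu(w)-\mu(w)=-1/2$ for every $n$, and the claim fails for $\varepsilon=\delta=1/4$. The faulty step is the last one in the original proof, which equates the conditional expectations of $\mu$ and $\hat\mu$.

*The sign in $L_\eta$.* Suppose that $L_\eta$ were $1-|\eta^+-\eta^-|$, and take $\eta^-=0$ and $\varepsilon=\delta=1/2$. Then $K_\eta L_\eta=1$, so one value of $n$ satisfies (1) for all $\eta^+<1$. With probability $(\eta^+)^n$ every label is flipped, and then $\hat\mu(w)-\mu(w)=1$. This probability exceeds $\delta$ when $\eta^+$ is close to 1.

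### 4.2 Uniform Closeness Given the Observed Labels

The conditional claim becomes true, with its original sample size, once the conditional bias is subtracted. Unlike Section 3, this supplement uses a ghost sample.

**Proposition 3.** *In the setting of Proposition 2, let $\mathbb P_{\mathbf t}$ and $\mathbb E_{\mathbf t}$ denote conditioning on a vector $\mathbf t$ of observed labels that has positive probability. Put $\beta_{\mathbf t}(\mathbf w)=\mathbb E_{\mathbf t}[\hat\mu(\mathbf w)-\mu(\mathbf w)]$. If (1) holds, then*

$$\mathbb P_{\mathbf t}\Big(\sup_{\|\mathbf w\|\le W}|\hat\mu(\mathbf w)-\mu(\mathbf w)-\beta_{\mathbf t}(\mathbf w)|<\varepsilon\Big)\ge1-\delta.$$

*Proof.* We first note that Lemma 2(b) still holds if the terms of $G$ carry fixed weights $\alpha_i\in[0,1]$. Terms of weight zero can be dropped. For the others, the two outer members of (3) are multiplied by $\alpha_i>0$, so the margins remain ordered. The rest of the proof is the same, with $\mathbf v=\sum_i\alpha_i(b_i-p_i)\mathbf z_i$.

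Under $\mathbb P_{\mathbf t}$ the triples $(\mathbf x_i,y_i,\sigma_i)$ are independent. Let $f_i(\mathbf w)=(b_i-p_i)\varphi(\langle\mathbf w,\mathbf z_i\rangle)$, and take all suprema over $\|\mathbf w\|\le W$. By Lemma 1 and oddness, the supremum in the statement is $K_\eta U/n$, where $U=\sup\sum_i(f_i-\mathbb E_{\mathbf t}f_i)$. With independent copies $f_i'$ and independent uniform signs $\kappa_i$,

$$\mathbb E_{\mathbf t}U\le\mathbb E_{\mathbf t}\sup\sum_i(f_i-f_i')=\mathbb E_{\mathbf t}\sup\sum_i\kappa_i(f_i-f_i')\le2\,\mathbb E_{\mathbf t}\sup\sum_i\kappa_if_i\le4RW\sqrt n.$$

For the last step, fix the triples. Then $\kappa_i(b_i-p_i)$ is distributed as $2\alpha_i(b_i'-\frac12)$, with $\alpha_i=|b_i-p_i|$ and independent fair bits $b_i'$, so the weighted lemma applies.

The second term of (1) now gives $\mathbb E_{\mathbf t}U\le n\varepsilon/(8K_\eta)$. Changing one triple changes $U$ by at most $2(1+RW)$. Theorem 1 with $s=n\varepsilon/(2K_\eta)$ and the first term of (1) yield

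$$\mathbb P_{\mathbf t}\Big(U\ge\frac{n\varepsilon}{K_\eta}\Big)\le\exp\Big(-\frac{n\varepsilon^2}{8K_\eta^2(1+RW)^2}\Big)\le\delta.\qquad\square$$

## 5 Conclusion

We have derived the uniform closeness theorem for SloppySvm from an identity for the gap, a comparison of two maximizers, and one application of McDiarmid's inequality. The comparison supplies both the bounded differences and the bound on the expectation. The resulting sample size (4) involves neither $L_\eta$ nor the second term of (1). Since only the label flips are random in Proposition 1, the guarantee also covers training examples that are dependent, or chosen by an adversary before the noise is applied.
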